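# A SHORT PROOF OF THE MONOTONIZATION THEOREM IN GLOBAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of the monotonization theorem of Wu, Bai and Zhang. The theorem treats a twice continuously differentiable program whose global minimizers exist, lie in a box and satisfy the second order sufficiency condition. The constraints are monotone on the box, and a signed sum of the equality constraints has partial derivatives bounded below by a positive number. The conclusion is that, for large values of a parameter, a general class of transformations yields a monotone program with only inequality constraints and with the same global minimizers. Here one mean value inequality reduces both monotonicity and equivalence to the case of a linear penalty, and one estimate for the Lagrangian settles that case.

**Keywords** Global optimization, Monotone programming problem, Monotonization, Exact penalty

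**2000 MR Subject Classification** 90C30

## §1. Introduction

This paper concerns the global minimizers of the problem

$$
\begin{aligned}
\min\ & f(x),\\
\text{s.t. } & g_i(x)=0,\quad i=1,\dots,m,\\
& g_j(x)\le 0,\quad j=m+1,\dots,N,\\
& x\in \mathbb R^n,
\end{aligned}\tag{1.1}
$$

where $f,g_1,\dots,g_N$ are real functions on $\mathbb R^n$ and $1\le m\le N$.

Under suitable conditions, a strictly monotone program can be rewritten as a concave minimization, reverse convex or D. C. program, for which global algorithms are available (see [7, 9, 10]). It is therefore useful to be able to make the objective function monotone. Transformations of this kind were proposed for one linear constraint in [7] and for several in [12]. Wu, Bai and Zhang [11] treated nonlinear constraints that are monotone on a box, under a slope condition on the equality constraints and the second order sufficiency condition at each global minimizer. Their main theorem [11, Theorem 3.3], and its decreasing version [11, Theorem 3.4], give an equivalent monotone program.

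The proof in [11], the only one known to us, passes through a nonsmooth, nonlinear penalty function. Its local exactness is proved by expanding it along a sequence. The local results are then joined by a covering argument and by a further estimate away from the feasible set. Monotonicity requires a separate computation.

In this paper, both theorems are proved together from two short lemmas. Lemma 2.1 bounds the increments of the transformed objective from below by positive multiples of those of a linear penalty function. This one inequality serves for monotonicity and for equivalence, and it removes the transformation from the rest of the argument. Lemma 3.1 proves global exactness of the linear penalty directly, with a single estimate supplying both the first and the second order information. No neighborhoods or coverings are needed, and the hypothesis in [11] that the global minimizers are finite in number is not used.

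The tools have a long history. The use of normalized directions with second order conditions is classical (see [5]). Han and Mangasarian [6] showed that the second order sufficiency condition implies local exactness, and the passage from local to global exactness is Dolgopolik's localization principle (see [2] and [3, Theorem 4.1]). The statement of Lemma 3.1 is essentially the combination of these two results and is not claimed as new; we merge the two arguments and prove it in full. Penalties built from an increasing outer function are studied in [8], and a comparison principle for linear penalties with a vector parameter appears in [4, Lemma 2]. None of these results is used in our proofs.

Section 2 introduces the transformation and proves the comparison inequality and monotonicity. Section 3 proves the main theorem, and then discusses how large the parameter must be.

## §2. Monotonization by Comparison

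Inequalities between vectors are understood componentwise.

**Definition 2.1.** A function $p$ is *increasing* on a set if $p(x)\le p(x')$ for all points $x\le x'$ of the set, and *strictly increasing* if $p(x)<p(x')$ when moreover $x\ne x'$. It is *(strictly) decreasing* if $-p$ is (strictly) increasing, and *monotone* if it is increasing or decreasing. A *monotone programming problem* is one whose objective and constraint functions are all monotone on its feasible set.

Let $G$ be the set of global minimizers of (1.1), and $f^*$ the optimal value.

**Assumption 2.1.** $G$ is nonempty and lies in a box $X=\{x\in\mathbb R^n\mid c\le x\le d\}$. The functions $f,g_1,\dots,g_N$ are continuously differentiable on $X$, and $f\ge a>0$ on $X$.

In [11] the box comes from compactness of the feasible set or coercivity of $f$, and feasibility of (1.1) is tacitly assumed. The bound $f\ge a$ is arranged by adding a constant to $f$.

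**Assumption 2.2.** The set $\{1,\dots,m\}$ is partitioned into $I$ and $\bar I$, with $g_i$ increasing on $X$ for $i\in I$ and decreasing on $X$ for $i\in\bar I$. For some $\delta_0>0$,

$$
\sum_{i\in I}\frac{\partial g_i(x)}{\partial x_k}-\sum_{i\in\bar I}\frac{\partial g_i(x)}{\partial x_k}\ge\delta_0,\qquad x\in X,\ k=1,\dots,n. \tag{2.1}
$$

To treat the increasing and decreasing versions together, fix $\sigma\in\{1,-1\}$. Put $s_i=\sigma$ for $i\in I$ and $s_i=-\sigma$ for $i\in\bar I$. The transformation is built from functions $T$ and $r_{i,q}$, where $q>0$ is a parameter.

**Assumption 2.3.** (i) $T$ is continuously differentiable on $D=\mathbb R_+^m\times[a,\infty)$, and there are $\varepsilon_0,M_0>0$ such that, on $D$,

$$
\frac{\partial T}{\partial z_i}\ge\varepsilon_0\quad(i=1,\dots,m),\qquad 0<\frac{\partial T}{\partial z_{m+1}}\le M_0 .
$$

(ii) For $i=1,\dots,m$, the function $t\mapsto r_{i,q}(s_it)$ is continuously differentiable and increasing on $\mathbb R_+$, and $r_{i,q}(0)\ge0$. Moreover,

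$$
\rho(q):=\min_{1\le i\le m}\ \inf_{t\ge0}\ \frac{d}{dt}\,r_{i,q}(s_it)\to+\infty\qquad(q\to+\infty).
$$

Assumption 2.3 follows from conditions (iii) and (iv) of [11, Theorem 2.1] when $\sigma=1$, and from the corresponding conditions of [11, Theorem 2.2] when $\sigma=-1$.

The transformed objective is

$$
\phi_q(x)=T\big(r_{1,q}(g_1(x)),\dots,r_{m,q}(g_m(x)),f(x)\big),
$$

defined on $Y=\{x\in X\mid s_ig_i(x)\ge0,\ i=1,\dots,m\}$. Let

$$
\Phi_q(u,w)=T\big(r_{1,q}(s_1u_1),\dots,r_{m,q}(s_mu_m),w\big),\qquad (u,w)\in D,
$$

$$
u(x)=(|g_1(x)|,\dots,|g_m(x)|),\qquad h(x)=\sum_{i=1}^m s_ig_i(x),\qquad K(q)=\frac{\varepsilon_0\,\rho(q)}{M_0}.
$$

Then $K(q)\to+\infty$ as $q\to+\infty$. For $x\in Y$ we have $u_i(x)=s_ig_i(x)$, so

$$
\phi_q(x)=\Phi_q(u(x),f(x)),\qquad h(x)=\sum_{i=1}^m u_i(x),\qquad x\in Y. \tag{2.2}
$$

The following inequality is all that the main theorem needs to know about $T$ and $r_{i,q}$.

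**Lemma 2.1.** *Suppose that Assumption 2.3 holds. If $(u,w),(u',w')\in D$ and $u\le u'$, then there is a $\beta\in(0,M_0]$ such that*

$$
\Phi_q(u',w')-\Phi_q(u,w)\ge\beta\Big[w'-w+K(q)\sum_{i=1}^m(u_i'-u_i)\Big].
$$

**Proof.** By the mean value theorem, the left side equals $\beta(w'-w)+\sum_i\alpha_i(u_i'-u_i)$, where $(\alpha_1,\dots,\alpha_m,\beta)$ is the gradient of $\Phi_q$ at a point of the convex set $D$. The chain rule gives $0<\beta\le M_0$ and $\alpha_i\ge\varepsilon_0\rho(q)=M_0K(q)\ge\beta K(q)$. Since $u_i'-u_i\ge0$, the inequality follows. ∎

Let $\ell=\max_k\max_{x\in X}|\partial f(x)/\partial x_k|$.

**Theorem 2.1.** *Suppose that Assumptions 2.1–2.3 hold and $K(q)>\ell/\delta_0$. Then $\sigma\phi_q$ is strictly increasing on $Y$.*

**Proof.** Let $x,x'\in Y$ be distinct, with $\sigma(x'-x)\ge0$. Each $\sigma s_ig_i$ is increasing, so $u(x)\le u(x')$. Put $P=f+K(q)h$. By (2.1), $\sigma\,\partial P/\partial x_k\ge K(q)\delta_0-\ell>0$ on the box $X$ for every $k$, so $P(x')>P(x)$. By (2.2) and Lemma 2.1,

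$$
\phi_q(x')-\phi_q(x)\ge\beta\,[P(x')-P(x)]>0. \qquad ∎
$$

## §3. Equivalence

The transformed problem is

$$
\begin{aligned}
\min\ & \phi_q(x),\\
\text{s.t. } & s_ig_i(x)\ge0,\quad i=1,\dots,m,\\
& g_j(x)\le0,\quad j=m+1,\dots,N,\\
& x\in X.
\end{aligned}\tag{3.1}
$$

This is problem (3.9) of [11] when $\sigma=1$, and problem (3.10) of [11] when $\sigma=-1$. Denote its feasible set by $F$ and its set of global minimizers by $G_q$. Note that $G\subset F\subset Y$.

A feasible point $x^*$ of (1.1) satisfies the *second order sufficiency condition* if there is a $\lambda\in\mathbb R^N$ such that, for $L=f+\sum_{i=1}^N\lambda_ig_i$,

$$
\begin{gathered}
\nabla L(x^*)=0,\qquad \lambda_j\ge0\ \text{ and }\ \lambda_jg_j(x^*)=0\quad(j>m),\\
y^T\nabla^2L(x^*)y>0\quad\text{for all } y\in V\setminus\{0\}.
\end{gathered}\tag{3.2}
$$

Here $V$ is the cone of vectors $y$ such that

- $\nabla g_i(x^*)^Ty=0$ for $i\le m$, and for $i>m$ with $\lambda_i>0$;
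- $\nabla g_j(x^*)^Ty\le0$ for $j>m$ with $g_j(x^*)=0$ and $\lambda_j=0$.

**Assumption 3.1.** The functions $f,g_1,\dots,g_N$ are twice continuously differentiable on $X$, and every point of $G$ satisfies the second order sufficiency condition.

Write $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$, and measure the violation of the constraints of (1.1) by

$$
v(x)=\sum_{i\le m}|g_i(x)|+\sum_{j>m}g_j(x)^+ .
$$

**Lemma 3.1.** *Suppose that Assumptions 2.1 and 3.1 hold. Then there is a $K_0>0$ such that*

$$
f(x)+K_0v(x)>f^*\qquad\text{for all }x\in X\setminus G .
$$

**Proof.** Otherwise, for each positive integer $k$ there is an $x^k\in X\setminus G$ with

$$
f(x^k)+kv(x^k)\le f^*. \tag{3.3}
$$

Along a subsequence, $x^k\to x^*\in X$. By (3.3), $f(x^*)\le f^*$ and $v(x^*)=0$, so $x^*\in G$. Hence $t_k=\|x^k-x^*\|>0$, and along a further subsequence $(x^k-x^*)/t_k$ tends to a unit vector $y$.

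Take $\lambda$ as in (3.2), so that $L(x^*)=f^*$, and let $\Lambda=\max_i|\lambda_i|$. Since $g_j=g_j^+-g_j^-$, we have $L\le f+\Lambda v-\sum_{j>m}\lambda_jg_j^-$. For $k\ge\Lambda+1$, this inequality, (3.3) and Taylor's formula give

$$
0\le v(x^k)+\sum_{j>m}\lambda_jg_j(x^k)^-\le L(x^*)-L(x^k)=-\tfrac12t_k^2\,y^T\nabla^2L(x^*)y+o(t_k^2). \tag{3.4}
$$

Dividing (3.4) by $t_k^2$, we get $y^T\nabla^2L(x^*)y\le0$.

Dividing (3.4) by $t_k$ instead, we see that the nonnegative quantities $v(x^k)/t_k$ and $\lambda_jg_j(x^k)^-/t_k$ tend to $0$. Now $g_i(x^k)/t_k\to\nabla g_i(x^*)^Ty$ whenever $g_i(x^*)=0$. This limit is therefore zero for $i\le m$, nonpositive for $i>m$, and zero for $i>m$ with $\lambda_i>0$. Thus $y\in V$, which contradicts (3.2). ∎

We can now prove the main theorem. Its cases $\sigma=1$ and $\sigma=-1$ contain Theorems 3.3 and 3.4 of [11], respectively.

**Theorem 3.1.** *Suppose that*

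(i) *Assumptions 2.1–2.3 and 3.1 hold;*

(ii) *$g_{m+1},\dots,g_N$ are monotone on $X$.*

*Then for every $q$ with $K(q)>\max\{K_0,\ell/\delta_0\}$, and hence for all sufficiently large $q$, we have $G_q=G$, and (3.1) is a monotone programming problem. Its objective function is strictly increasing if $\sigma=1$ and strictly decreasing if $\sigma=-1$.*

**Proof.** The constraint functions of (3.1) are monotone by hypothesis, and Theorem 2.1 gives the assertion on the objective function.

On the nonempty set $G\subset F$, the function $\phi_q$ has the constant value $\Phi_q(0,f^*)$. If $x\in F\setminus G$, then $\sum_iu_i(x)=h(x)=v(x)$, and Lemmas 2.1 and 3.1 give

$$
\phi_q(x)-\Phi_q(0,f^*)\ge\beta\,[f(x)-f^*+K(q)h(x)]>0. \tag{3.5}
$$

Hence $G_q=G$. ∎

The proof of the main theorem is complete. The remaining statements are by-products.

**Remark 3.1.** The two lemmas also give [11, Theorem 3.2], on the penalty function $\varphi_q=\Phi_q(u,f)+q\sum_{j>m}g_j^+$. Under hypothesis (i) above, let $K(q)\ge K_0$ and $q\ge M_0K_0$. Since $\beta\le M_0$, for $x\in X\setminus G$ we have

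$$
\varphi_q(x)-\Phi_q(0,f^*)\ge\beta\,[f(x)-f^*+K_0v(x)]>0 .
$$

Thus $G$ is the set of minimizers of $\varphi_q$ on $X$.

The paper [11] ends by asking for a lower bound on $q$ that guarantees monotonicity and equivalence. Theorem 2.1 gives one for monotonicity. For equivalence, the relevant number is the least exact penalty parameter

$$
\kappa=\inf\{K\ge0\mid f+Kh\ge f^*\text{ on }F\},\qquad \inf\emptyset=+\infty .
$$

Finiteness of such a parameter is closely related to calmness (see [1, 2]). The number $\kappa$ does not depend on $T$ or $r_{i,q}$. It does involve $f^*$, so in general it is not known in advance.

**Theorem 3.2.** *Suppose that Assumptions 2.1–2.3 hold.*

(i) *If $K(q)>\kappa$, then $G_q=G$.*

(ii) *If $G_q\cap G\ne\emptyset$ for some $q$, then $\kappa<+\infty$.*

(iii) *For $T(z)=\sum_{i=1}^{m+1}z_i$, $r_{i,q}(t)=qs_it$ and $\varepsilon_0=M_0=1$, we have $K(q)=q$, and $G_q\cap G=\emptyset$ whenever $q<\kappa$.*

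**Proof.** (i) Let $x\in F\setminus G$. If $h(x)=0$, then $x$ is feasible for (1.1), so $f(x)>f^*$. If $h(x)>0$, then $f(x)+K(q)h(x)>f^*$ because $K(q)>\kappa$. In both cases (3.5) holds.

(ii) Choose a compact box in $D$ containing $(u(x),f(x))$ for all $x\in X$. On this box, $\partial\Phi_q/\partial u_i\le C$ for all $i$ and $\partial\Phi_q/\partial w\ge\gamma$, with some constants $C,\gamma>0$. For $x\in F$ with $f(x)<f^*$, the hypothesis and the mean value theorem give

$$
0\le\phi_q(x)-\Phi_q(0,f^*)\le Ch(x)-\gamma\,(f^*-f(x)).
$$

Hence $\kappa\le C/\gamma$.

(iii) Here $\phi_q=f+qh$. It equals $f^*$ on $G$, and if $q<\kappa$ it takes a smaller value somewhere on $F$. ∎

For one equality constraint the bound can be made explicit, with no second order condition. The case $N=1$ of the next result gives [11, Theorem 3.5], whose idea of moving toward a corner of the box we follow.

**Corollary 3.1.** *Suppose that Assumptions 2.1–2.3 hold, that $m=1$, and that $\sigma g_j$ is increasing on $X$ for each $j>1$. Then the conclusions of Theorem 3.1 hold whenever $K(q)>\ell/\delta_0$.*

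**Proof.** By Theorems 2.1 and 3.2(i), it suffices to show that $\kappa\le K:=\ell/\delta_0$. Let $x\in F$, and let $e=c$ if $\sigma=1$ and $e=d$ if $\sigma=-1$. Since $\sigma h$ is increasing and $h$ vanishes on $G$, we have $h(e)\le0\le h(x)$. So $h(x')=0$ at some point $x'$ of the segment from $e$ to $x$.

As $\sigma(x-x')\ge0$, we have $g_j(x')\le g_j(x)\le0$ for $j>1$, and $x'$ is feasible for (1.1). By (2.1), $\sigma(f+Kh)$ is increasing on $X$. Therefore $f(x)+Kh(x)\ge f(x')\ge f^*$. ∎

With two equality constraints, the second order condition cannot simply be omitted from Theorem 3.1. Take $n=m=N=2$, $\sigma=1$, $X=[-\frac14,\frac14]^2$ and

$$
f=1+x_1-x_2,\qquad g_1=x_1+x_2,\qquad g_2=x_1+x_2+(x_1-x_2)^2 .
$$

Then $G=\{0\}$, and Assumptions 2.1 and 2.2 hold with $a=\frac12$, $I=\{1,2\}$ and $\delta_0=1$. For $0<t\le\frac14$, the point $(-t,t)$ lies in $F$, and there $f^*-f=2t$ while $h=4t^2$. Thus $\kappa=+\infty$. By Theorem 3.2(ii), no transformation satisfying Assumption 2.3 gives $G_q=G$ for any $q$.
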